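# Matching the Best Demonstrators in an Unranked Crowd via Federated Isotonic Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated inverse reinforcement learning (IRL) collects demonstrations from many clients of unknown and unequal skill, and the pooled maximum-likelihood solution reproduces their average performance. We prove that the best clients can be matched instead, from one trajectory per client and without rankings or quality labels. Consider deterministic dynamics, $N$ initial states and a reward that is linear in $d$ features. We assume only that an ordinary client never gives a worse trajectory a higher probability than a better one. For every $k$, our algorithm, federated isotonic IRL (F-Iso-IRL), returns a policy whose return is at least the average of the best $k$ of the $n$ clients, minus $O(\sqrt{n(d+N)}/k)$. It runs in polynomial time and uses $O(d\log n)$ rounds with one score per client per round. The bound involves no horizon, temperature or coverage coefficient, and the threshold $k\asymp\sqrt{n(d+N)}$ is optimal in the worst case. If the clients are soft-optimal at unknown temperatures, the algorithm also recovers the reward up to monotone transformations. Under stochastic dynamics we show that matching the best clients is impossible in general, and that it becomes possible for soft-optimal clients as trajectories grow longer than the mixing time.**

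***Index Terms*—Inverse Reinforcement Learning, Federated Learning, Suboptimal Demonstrations, Isotonic Regression, Majorization**

## I. Introduction

Inverse reinforcement learning (IRL) infers a reward from observed behavior and uses it to train a policy. Jiang, Hong, Imani, Bastian and Lan [1] recently formulated a federated version, F-ML-IRL, in which demonstrations stay on the clients' devices. Their aim is to learn from large populations of users who share a reward and differ in expertise. In their experiments each client holds a single trajectory, and different clients hold trajectories of different quality.

Their theorem concerns convergence to a stationary point of the pooled likelihood, which does not say how good the resulting policy is. For linear rewards, a stationary point of the population objective matches the mean features of the crowd. Its policy therefore has exactly the *average* return of the clients [2], and every additional weak client makes it worse.

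We ask whether a learner can do as well as the *best* clients. The learner does not know the reward, so it cannot rank the trajectories. It sees one trajectory per client, so it cannot estimate any client's policy. We also do not assume a parametric model of the clients' mistakes.

Under deterministic dynamics the answer is yes, even when the good clients are a vanishing fraction of the crowd. We construct a synthetic crowd that has the same mean features as the real one, and hence the same total return under the unknown reward. We also make its distribution no more concentrated than the real one. Its flat lower part then cannot earn more than the ordinary clients do, because they already assign their probabilities in the best possible order. Its peak must therefore earn at least as much as the good clients. The algorithm never needs to identify them.

Our contributions are as follows.

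- We give a polynomial-time federated algorithm that matches the best $k$ clients, for all $k$ at once, with error $O(\sqrt{n(d+N)}/k)$ (Theorem 1).
- For soft-optimal clients with unknown individual temperatures, the same algorithm recovers the reward up to monotone transformations (Theorem 2). A variant handles stochastic dynamics, with an extra error that vanishes for long trajectories under mixing (Theorem 3).
- We show that pooled state–action frequencies cannot give such a guarantee (Proposition 1), that the threshold on $k$ is optimal (Theorem 4), and that stochastic dynamics force an extra error (Theorem 5).

Section II discusses earlier work, Section III presents the algorithm, and Section IV analyzes it. Section V proves the negative results, and Section VI concludes.

## II. Background and Related Works

### A. Centralized and Federated IRL

Apprenticeship learning matches the demonstrator's feature expectations, and hence its return [3]. Syed and Schapire [4] cast this as a game and can improve on the demonstrator when the signs of the reward weights are known. Maximum-entropy and maximum-likelihood IRL [5], [6] model the demonstrator as *soft-optimal*, meaning that its policy maximizes

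$$\beta J(\pi)+\mathcal H(\pi). \tag{1}$$

Here $J$ is the expected return, $\mathcal H(\pi)=-\mathbb E_\pi\sum_h\log\pi(a_h\mid\text{history})$ is the causal entropy, and $\beta>0$ is an inverse temperature. We let $\beta=\infty$ stand for an optimal policy. Fast statistical rates are known for imitating a single expert [7]. The federated methods of [1], [8] aggregate locally learned rewards and give no guarantee relative to the best clients.

### B. Demonstrations of Mixed Quality

Many methods for mixed data use side information, such as rankings [9], confidence scores [10] or declared suboptimality levels [11]. IRLEED [2] avoids this by fitting a temperature and a reward bias for each demonstrator, and its authors note that they cannot guarantee recovery of the reward. Reward–temperature mixtures have been used to cluster unlabeled trajectories [12]. Low-temperature sampling from the exact pooled action distribution can outperform the demonstrators [13]. We know of no earlier finite-sample, polynomial-time guarantee against the best members of an unlabeled crowd with one trajectory each.

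Some behavioral assumption is unavoidable [14]. Ours is Manski's rank-ordering property [15], applied to whole trajectories.

### C. Isotonic Methods

Alternating a monotone fit with a feature-matching update is the idea of the Isotron [16], which learns single-index regression models. One calibrated, moment-matching model can serve many losses or entropies at once, as is known from omniprediction [17] and pseudoentropy [18]. Our monotone fit is Grenander's estimator [19]. We analyze it using excess mass [20] and majorization [21]. Learning the uniform distribution on a single halfspace from positive examples was studied in [22], and policies of that form are called quantilizers [23]. Our new step is to cut the fitted distribution at a fixed height and compare the two pieces with unobserved groups of clients (Lemma 5).

## III. Federated Isotonic IRL

### A. Problem Statement

Consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,\eta)$ with horizon $H$ and known dynamics. The available actions may depend on the state. The initial distribution $\eta$ has $N$ states in its support, and $\mathcal T_x$ denotes the set of feasible trajectories from initial state $x$.

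A trajectory has features $\Phi(\tau)=\sum_{h=1}^H\phi_h(s_h,a_h)\in\mathbb R^d$. We are given a convex body $\Theta\subset\mathbb R^d$ such that $u\cdot\Phi(\tau)\in[0,1]$ for all $u\in\Theta$ and all $\tau$. The true return is $R=\theta\cdot\Phi$ for an unknown $\theta\in\Theta$, and it is never observed.

Policies may be randomized and history dependent, and $p^\pi$ is the trajectory law of $\pi$. For functions on trajectories we write $f(A)=\sum_{\tau\in A}f(\tau)$ and $\langle f,F\rangle=\sum_\tau f(\tau)F(\tau)$. Let $J_u(\pi)=\langle p^\pi,u\cdot\Phi\rangle$ and $J=J_\theta$.

There are $n\ge2$ clients with fixed unknown policies $\pi_i$. Client $i$ holds one trajectory $\tau_i\sim p^{\pi_i}$, drawn independently of the others. The empirical law and the crowd law are

$$\nu=\frac1n\sum_{i=1}^n\delta_{\tau_i},\qquad p=\frac1n\sum_{i=1}^np^{\pi_i}. \tag{2}$$

The goal is a policy whose return is nearly the average of the $k$ largest values $J(\pi_i)$.

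### B. The Proposed F-Iso-IRL Algorithm

Like F-ML-IRL, the algorithm has two levels. The lower level fits a synthetic crowd to a candidate reward $u$, and the upper level updates $u$.

*1) Local Scoring:* Let $B\ge1$ bound the absolute values of the coordinates of every $\phi_h$ and every $u\in\Theta$. Round these coordinates to multiples of $1/(3dHBn)$, obtaining $\tilde u$ and $\tilde\Phi=\sum_h\tilde\phi_h$. The score $S_u=\tilde u\cdot\tilde\Phi$ satisfies

$$|S_u(\tau)-u\cdot\Phi(\tau)|\le1/n. \tag{3}$$

Given $u$, client $i$ reports $S_u(\tau_i)$, tagged with its initial state. The server uses only the histogram of these reports. Once, at the start, it also obtains the mean feature vector $\langle\nu,\Phi\rangle$.

*2) Fitting a Synthetic Crowd:* For each $x$, define the *threshold sets*

$$A_{x,t}=\{\tau\in\mathcal T_x:S_u(\tau)\ge t\},\qquad t\in\mathbb R.$$

They form a finite chain from $\emptyset$ to $\mathcal T_x$. Let $L_x$ be the least concave majorant of the points $(|A_{x,t}|,\nu(A_{x,t}))$. For consecutive sets $A\subsetneq A'$ of the chain and $\tau\in A'\setminus A$, let $q(\tau)$ be the slope of $L_x$ on $[|A|,|A'|]$. This defines a probability law $q$ that is nondecreasing in the score on each $\mathcal T_x$.

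*3) Reward Update:* In round $m$, with candidate $u_m$ and synthetic crowd $q_m$, the server computes

$$g_m=\langle\nu-q_m,\Phi\rangle \tag{4}$$

and uses it as a cutting plane. After the last round it chooses a probability vector

$$\lambda\in\arg\min_{\lambda}\ \max_{y\in\Theta}\ \sum_m\lambda_m\,(y-u_m)\cdot g_m. \tag{5}$$

*4) Policy Extraction:* For $\alpha\in(0,1]$, choose heights $c_x\ge0$ such that

$$\sum_{\tau\in\mathcal T_x}(q_m(\tau)-c_x)_+=\alpha\,\nu(\mathcal T_x). \tag{6}$$

From initial state $x$, the policy $\pi_{m,\alpha}$ draws $\tau\in\mathcal T_x$ with probability proportional to $(q_m(\tau)-c_x)_+$ and plays its actions. It acts arbitrarily if $\nu(\mathcal T_x)=0$. The output $\hat\pi_\alpha$ draws $m\sim\lambda$ and follows $\pi_{m,\alpha}$.

**Algorithm 1** Federated Isotonic IRL (F-Iso-IRL)

1. Aggregate $\langle\nu,\Phi\rangle$. Set $K_0=\Theta$ and $M=\lceil3d\log n\rceil$.
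2. For $m=1,\dots,M$:
   - Choose $u_m\in K_{m-1}$ such that every halfspace with $u_m$ on its boundary contains at most $2/3$ of the volume of $K_{m-1}$.
   - Broadcast $u_m$ and aggregate the histogram of scores.
   - Fit $q_m$ and compute $g_m$ by (4). If $g_m=0$, leave the loop.
   - Set $K_m=\{y\in K_{m-1}:(y-u_m)\cdot g_m\ge0\}$.
3. Compute $\lambda$ by (5). Return the rewards $u_m$, the weights $\lambda$ and the policies $\hat\pi_\alpha$.

The centroid is a valid $u_m$ by Grünbaum's theorem. For a polytope $\Theta$, a valid point can be found in randomized polynomial time [24], and (5) is a linear program.

The sets $\mathcal T_x$ may be exponentially large, but after rounding the partial scores take only $\mathrm{poly}(d,H,B,n)$ values. Under deterministic dynamics, dynamic programming over time, state and partial score gives the size and feature sum of each threshold set, and samples from it uniformly. Both $q_m$ and $\pi_{m,\alpha}$ are mixtures of these uniform laws. The running time is therefore polynomial in $|\mathcal S|,|\mathcal A|,H,d,B,n$ and the description of $\Theta$.

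## IV. Theoretical Analysis

### A. Assumptions

**Assumption 1** (Deterministic Dynamics). *The state and action determine the next state.*

Call a function $f\ge0$ *monotone* if $f(\tau)\ge f(\tau')$ whenever $\tau,\tau'$ have the same initial state and $R(\tau)>R(\tau')$. Sums of monotone functions are monotone.

**Assumption 2** (Monotone Remainder). *The fraction $\alpha\in(0,1]$ and the comparator policy $\pi^\circ$ are such that $v=p-\alpha p^{\pi^\circ}$ is nonnegative and monotone.*

Suppose the clients outside a set $I$ of size $k$ have monotone trajectory laws. Then Assumption 2 holds with $\alpha=k/n$ and with $\pi^\circ$ the uniform mixture of the policies in $I$. Nothing is required of the clients in $I$.

Under Assumption 1, a soft-optimal client has a law proportional to $e^{\beta R}$ on each $\mathcal T_x$, which is monotone at every temperature. So are the laws of optimal clients, clients who choose uniformly among trajectories above an aspiration level, and clients who keep the best of several uniform draws. Clients may be of different types, and their skill may vary with the initial state.

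### B. Important Lemmas

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C\ge4$. For $D\ge1$ put

$$\varepsilon_D=C\sqrt{\frac{D+\log(2/\delta)}{n}}\ \ge\ \frac4n. \tag{7}$$

**Lemma 1.** *Let each $Z_i$ be a function of $\tau_i$, and let $\mathcal C$ be a class of sets of VC dimension at most $D$. With probability at least $1-\delta$,*

$$\sup_{A\in\mathcal C}\Big|\frac1n\sum_i\big(\mathbf 1\{Z_i\in A\}-\mathbb P(Z_i\in A)\big)\Big|\le\varepsilon_D\quad\text{and}\quad|\langle\nu-p,R\rangle|\le\varepsilon_D.$$

This is the VC law of large numbers [25, Sec. 8.3], combined with the inequalities of McDiarmid and Hoeffding. The proof by symmetrization and chaining needs independence but not identical distributions.

The next lemma is an accuracy certificate in the sense of [26].

**Lemma 2.** *Whatever trajectory laws $q_m$ are used in (4),*

$$\sum_m\lambda_m\,\theta\cdot g_m\le\sum_m\lambda_m\,u_m\cdot g_m+\frac2n. \tag{8}$$

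*Proof:* By the minimax theorem, the value of (5) is $\max_{y\in\Theta}\min_m(y-u_m)\cdot g_m$. It suffices to bound this by $2/n$, which is immediate if some $g_m=0$.

Otherwise, suppose that some $y\in\Theta$ has $(y-u_m)\cdot g_m>2/n$ for all $m$. Since $|w\cdot g_m|\le1$ for every $w\in\Theta$, all the points $y+(w-y)/n$ with $w\in\Theta$ survive every cut. Comparing volumes gives $n^{-d}\le(2/3)^M$, which contradicts the choice of $M$. ∎

**Lemma 3.** *The synthetic crowd $q$ fitted to $u$ has the following properties.*

*(i) $q(\mathcal T_x)=\nu(\mathcal T_x)$ for all $x$, and $u\cdot\langle\nu-q,\Phi\rangle\le2/n$.*

*(ii) For each $z\ge0$, the set $A=\{\tau\in\mathcal T_x:q(\tau)>z\}$ is a threshold set, and $q(A)=\nu(A)$.*

*Proof:* For every threshold set, $q(A)=L_x(|A|)\ge\nu(A)$. Equality holds at both endpoints and wherever the slope of $L_x$ changes. The set in (ii) ends at such a point, which proves (ii).

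The same relation shows that the score is stochastically larger under $q$ than under $\nu$. Hence $\langle\nu-q,S_u\rangle\le0$, and (3) gives (i). ∎

### C. Main Results

**Theorem 1** (Matching the Best Clients). *Under Assumption 1, the following holds with probability at least $1-\delta$, simultaneously for all pairs $(\alpha,\pi^\circ)$ that satisfy Assumption 2:*

$$J(\hat\pi_\alpha)\ge J(\pi^\circ)-\frac{5\varepsilon_{d+N}}{\alpha}. \tag{9}$$

*In particular, suppose all clients are monotone, and number them so that $J(\pi_1)\ge\dots\ge J(\pi_n)$. Then for every $k$,*

$$J(\hat\pi_{k/n})\ge\frac1k\sum_{i=1}^kJ(\pi_i)-\frac{5C\sqrt{n\,(d+N+\log(2/\delta))}}{k}. \tag{10}$$

**Theorem 2** (Reward Recovery). *Under Assumption 1, let each client be soft-optimal with an unknown $\beta_i\in[\beta_-,\beta_+]\subset(0,\infty)$. With probability at least $1-\delta$, there are functions $\psi_m$, each a nondecreasing function of $S_{u_m}$ on every $\mathcal T_x$, such that*

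$$\sum_m\lambda_m\langle q_m,(R-\psi_m)^2\rangle\le\frac{6\,\varepsilon_{d+N}}{1-e^{-\beta_-}},\qquad
\sum_m\lambda_m\langle p,(R-\psi_m)^2\rangle\le\frac{12(1+\beta_+)\,\varepsilon_{d+N}}{1-e^{-\beta_-}}. \tag{11}$$

**Theorem 3** (Stochastic Dynamics). *Consider any finite MDP, with any number of initial states. Suppose that a known $\sigma>0$ satisfies*

$$\mathbb P\big(u\cdot\Phi(\tau_i)>J_u(\pi_i)+\sigma\big)\le\sigma\qquad\text{for all } i\text{ and all }u\in\Theta. \tag{12}$$

*Run Algorithm 1 with the lower level described in part 3 below. With probability at least $1-\delta$, for every $k$ and every set $I$ of $k$ clients whose complement consists of soft-optimal clients with arbitrary $\beta_i\in(0,\infty]$,*

$$J(\hat\pi_{k/n})\ge\frac1k\sum_{i\in I}J(\pi_i)-\frac nk\,(3\sigma+4\varepsilon_{d+1}). \tag{13}$$

**Remarks:** The comparator in Theorem 1 can be better than every client. Suppose that all clients choose the better of two actions with probability $0.6$. Then Assumption 2 holds with $\alpha=0.2$ and $\pi^\circ$ optimal.

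The transformation in Theorem 2 cannot in general be taken affine. With three actions of rewards $0,r,1$, where $0<r<1$, three distinct temperatures give linearly independent laws. Their average is therefore still a mixture of soft-optimal laws after a small change in $r$.

Condition (12) follows from a finite-horizon form of the ergodicity assumption in [1]. Let $u\cdot\phi_h\in[0,1/H]$ with $H\ge3$, and let the clients be Markov. Suppose that each client's chain, started from any two states, has laws within $\kappa\rho^t$ in total variation after $t$ steps. Put $t_0=1+\kappa/(1-\rho)$. The Doob martingale of $u\cdot\Phi$ has increments at most $t_0/H$, so Azuma's inequality gives (12) with $\sigma=t_0\sqrt{(\log H)/H}$. The trajectory length needed for a given accuracy and fraction $k/n$ thus does not grow with $d$.

#### 1) Proof of Theorem 1

Write $\varepsilon=\varepsilon_{d+N}$ and $\nu_x=\nu(\mathcal T_x)$. As $u$ and $(t_x)_x$ vary, the sets $\bigcup_xA_{x,t_x}$ are homogeneous halfspaces in the vector formed by $\tilde\Phi(\tau)$ and the indicator vector of the initial state. Their VC dimension is at most $d+N$.

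We work on the event of Lemma 1 for this class. The event covers all $u$, so it applies to the adaptively chosen candidates. Fix a round, drop the index $m$, and let $e_x=\max_t(\nu-p)(A_{x,t})\ge0$. Choosing each $t_x$ separately gives

$$\sum_xe_x\le\varepsilon,\qquad\sum_x(\eta(x)-\nu_x)_+=\sum_x(\nu_x-\eta(x))_+\le\varepsilon. \tag{14}$$

**Step 1:** We measure concentration by the excess mass

$$E_x(f,z)=\sum_{\tau\in\mathcal T_x}(f(\tau)-z)_+=\max_{A\subseteq\mathcal T_x}\big(f(A)-z|A|\big).$$

The synthetic crowd is at most slightly more concentrated than the real one, even when the candidate reward is wrong.

**Lemma 4** (Excess-Mass Domination). *For all $x$ and $z\ge0$, $E_x(q,z)\le E_x(p,z)+e_x$.*

*Proof:* Let $A=\{\tau\in\mathcal T_x:q(\tau)>z\}$. By Lemma 3(ii),

$$E_x(q,z)=\nu(A)-z|A|\le p(A)-z|A|+e_x\le E_x(p,z)+e_x.\qquad∎$$

**Step 2:** This domination is preserved when we remove the peak from $q$ and the comparator from $p$. Let $b=\min\{q,c_x\}$ on $\mathcal T_x$, with $c_x$ as in (6).

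**Lemma 5** (Return of the Lower Part). *Under Assumption 2, $\langle b,R\rangle\le\langle v,R\rangle+2\varepsilon$.*

*Proof:* Treating $z\le c_x$ and $z>c_x$ separately, (6) gives

$$E_x(b,z)=\big(E_x(q,z)-\alpha\nu_x\big)_+.$$

The function $p-v$ is nonnegative and has mass $\alpha\eta(x)$ on $\mathcal T_x$. Hence $E_x(p,z)\le E_x(v,z)+\alpha\eta(x)$. Combining these two facts with Lemma 4 yields, for all $z\ge0$,

$$E_x(b,z)\le E_x(v,z)+e_x+(\eta(x)-\nu_x)_+. \tag{15}$$

Fix $r\in[0,1]$ and let $U=\{\tau\in\mathcal T_x:R(\tau)>r\}$. Since $v$ is monotone, there is a $z\ge0$ with $v\ge z$ on $U$ and $v\le z$ on $\mathcal T_x\setminus U$. For this $z$,

$$E_x(v,z)=v(U)-z|U|,\qquad E_x(b,z)\ge b(U)-z|U|.$$

Thus (15) gives $b(U)\le v(U)+e_x+(\eta(x)-\nu_x)_+$. Summing over $x$ and using (14), we obtain $b(\{R>r\})\le v(\{R>r\})+2\varepsilon$. Integrating over $r\in[0,1]$ proves the lemma. ∎

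**Step 3:** The peak $q-b$ earns the rest of the return. By (4) and Lemma 1,

$$\langle q,R\rangle=\langle\nu,R\rangle-\theta\cdot g\ge\langle p,R\rangle-\theta\cdot g-\varepsilon.$$

Subtracting the bound of Lemma 5 gives

$$\langle q-b,R\rangle\ge\alpha J(\pi^\circ)-\theta\cdot g-3\varepsilon.$$

By Assumption 1, $(q-b)/\alpha$ is the trajectory law of $\pi_{m,\alpha}$ when the initial state has law $(\nu_x)_x$. By (14), replacing that law with $\eta$ changes the return by at most $\varepsilon$. Therefore every round satisfies

$$J(\pi_{m,\alpha})\ge J(\pi^\circ)-\frac{\theta\cdot g_m+4\varepsilon}{\alpha}. \tag{16}$$

Lemmas 2 and 3(i) give

$$\sum_m\lambda_m\,\theta\cdot g_m\le4/n\le\varepsilon. \tag{17}$$

Averaging (16) with the weights $\lambda$ proves (9). The case in which $\pi^\circ$ mixes the best $k$ clients is (10). ∎

*Misspecification.* The proof uses $p$ only through Lemma 1 and Assumption 2. Suppose $p$ is within total variation $\zeta$ of a law with the same initial distribution that satisfies Assumption 2. Then (9) holds with $\varepsilon+\zeta$ in place of $\varepsilon$.

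*Nonlinear rewards.* Let $R$ belong to an arbitrary finite class $\mathcal R$ of $[0,1]$-valued returns, and let the trajectories be i.i.d. from $p$. Use a fresh group of $n/M$ clients in each of $M$ rounds, with empirical law $\nu_m$. Take as the score the exponential-weights average of $\mathcal R$ for the gains $r\mapsto\langle\nu_m-q_m,r\rangle$.

As in Lemma 3, the score's own gain is at most zero. The standard regret bound [27] then gives $\frac1M\sum_m\langle\nu_m-q_m,R\rangle\le\sqrt{2\log|\mathcal R|/M}$, which replaces (17). Each score is independent of its group, so Lemma 1 applies with $D=N$, sample size $n/M$ and confidence $\delta/M$. Averaging (16) uniformly with $M\approx\sqrt{n\log|\mathcal R|/N}$ gives error $\tilde O\big((N\log|\mathcal R|/n)^{1/4}\big)/\alpha$. We make no running-time claim for this variant.

#### 2) Proof of Theorem 2

Work on the same event and fix a round. On $\mathcal T_x$ we have $p(\tau)=w_x(R(\tau))$, where $w_x(r)$ is a positive combination of the functions $e^{\beta_ir}$. Thus $\beta_-\le(\log w_x)'\le\beta_+$.

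Let $\psi(\tau)$ be the length of the set $\{r\in[0,1]:w_x(r)<q(\tau)\}$. It is nondecreasing in the score. Suppressing the argument $\tau$, define

$$G=\int_0^1\big[(q-w_x(r))_+-(p-w_x(r))_+\big]\,dr+R\,(p-q).$$

By Lemma 4, (14) and Lemma 1,

$$\sum_\tau G(\tau)\le\varepsilon+\langle p-q,R\rangle\le2\varepsilon+\theta\cdot g. \tag{18}$$

Splitting the integral at $r=R$ gives

$$G=\int_0^R(w_x(r)-q)_+\,dr+\int_R^1(q-w_x(r))_+\,dr.$$

This is the integral of $|w_x(r)-q|$ over the interval between $\psi$ and $R$.

We have $w_x(\psi)\ge q$ if $\psi<1$, and $w_x(\psi)\le q$ if $\psi>0$. Put $a=1-e^{-\beta_-}$. For $r$ between $\psi$ and $R$ it follows that

$$|w_x(r)-q|\ge\max\{w_x(r),q\}\big(1-e^{-\beta_-|r-\psi|}\big)\ge a\,\max\{w_x(r),q\}\,|r-\psi|.$$

Write $\Delta=|R-\psi|\le1$. Bounding the maximum below by $q$ gives $G\ge aq\Delta^2/2$. Alternatively, use $w_x(r)\ge pe^{-\beta_+|R-r|}$ on the half of the interval nearest to $R$. This gives

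$$G\ge ap\,\frac\Delta2\cdot\frac{1-e^{-\beta_+\Delta/2}}{\beta_+}\ge\frac{ap\Delta^2}{4(1+\beta_+)}.$$

Insert each lower bound into (18), average with the weights $\lambda$, and apply (17). This proves (11). ∎

#### 3) Proof of Theorem 3

We first specify the lower level. Given $u$, set

$$y_i=\min\Big\{S_u(\tau_i)-\sigma-\tfrac1n,\ \max_\pi J_u(\pi)\Big\}.$$

Let $\pi_i'$ maximize $\mathcal H(\pi)$ subject to $J_u(\pi)\ge y_i$. This is a convex program over occupancy measures. The synthetic crowd is $q=\frac1n\sum_ip^{\pi_i'}$. The policy $\pi_{m,k/n}$ is the uniform mixture of the $k$ policies $\pi_i'$ with the largest $y_i$.

**Step 1:** Call client $i$ *lucky* for $u$ if the event in (12) occurs. Apply Lemma 1 to the vectors $Z_i=\Phi(\tau_i)-\mathbb E\Phi(\tau_i)$ and the class of halfspaces, and write $\varepsilon=\varepsilon_{d+1}$. On the resulting event, the fraction of lucky clients is at most $\ell=\sigma+\varepsilon$ for every $u\in\Theta$.

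If $i$ is not lucky, then $y_i=S_u(\tau_i)-\sigma-1/n\le J_u(\pi_i)$ by (3). So $\pi_i$ is feasible in the program defining $\pi'_i$, and

$$\mathcal H(\pi_i')\ge\mathcal H(\pi_i),\qquad J_u(\pi_i')\ge u\cdot\Phi(\tau_i)-\sigma-2/n. \tag{19}$$

Each lucky client contributes at most $1/n$ to $u\cdot g$. Hence $u\cdot g\le\sigma+2/n+\ell$, and Lemma 2 gives

$$\sum_m\lambda_m\,\theta\cdot g_m\le\sigma+\ell+4/n. \tag{20}$$

**Step 2:** For $j\le n-k$, pair the synthetic policy $\pi'$ that has the $j$-th smallest target overall with the client $i\notin I$ that has the $j$-th smallest target outside $I$. The target of $\pi'$ is at most $y_i$, so $\mathcal H(\pi')\ge\mathcal H(\pi_i')$.

If $i$ is not lucky, (19) gives $\mathcal H(\pi')\ge\mathcal H(\pi_i)$. Since $\pi_i$ maximizes (1) or is optimal, it follows that $J(\pi')\le J(\pi_i)$. The $n-k$ discarded synthetic policies therefore have total return at most $\sum_{i\notin I}J(\pi_i)+n\ell$.

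**Step 3:** The $n$ synthetic policies together have total return $n\langle q,R\rangle\ge\sum_iJ(\pi_i)-n(\varepsilon+\theta\cdot g)$. Subtracting the bound of Step 2 gives

$$kJ(\pi_{m,k/n})\ge\sum_{i\in I}J(\pi_i)-n(\varepsilon+\ell+\theta\cdot g_m).$$

Average with the weights $\lambda$ and use (20). Since $\varepsilon+2\ell+\sigma+4/n\le3\sigma+4\varepsilon$, this proves (13). ∎

## V. Evaluations on Hard Instances

This section compares F-Iso-IRL analytically with other learners on three explicit families of instances.

### A. Learners That Pool State–Action Frequencies

The objective of F-ML-IRL depends on the demonstrations only through their pooled state–action frequencies. The same holds for the objectives of the baselines in [1]. These frequencies are insufficient, whatever is done with the learned reward afterwards.

**Proposition 1.** *There are a deterministic MDP with $d=2$ and $N=1$, and two crowds of monotone clients, each with $4\%$ optimal clients, with the following property. Every policy determined by the exact pooled state–action frequencies is at least $1/3$ below optimal for one of the crowds.*

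*Proof:* The agent either stops, or makes two binary choices in succession, and the state does not record the first choice. List the trajectories as $(\text{stop},11,10,01,00)$. The two features are the indicator of stopping and half the number of ones, and $\Theta=[0,1]^2$. Take

$$\theta=(1,0),\quad p=\tfrac1{25}(9,8,4,4,0),\qquad\text{or}\qquad\theta=(\tfrac12,1),\quad p=\tfrac1{25}(9,10,2,2,2).$$

In each case, removing mass $1/25$ from the optimal trajectory leaves a monotone function. The two laws have the same state–action frequencies at every step.

A policy that stops with probability $y$ earns $y$ in the first case and at most $1-y/2$ in the second. One of these is at most $2/3$, while the optimal return is $1$ in both cases. ∎

On both instances, Theorem 1 bounds the suboptimality of F-Iso-IRL by $O(n^{-1/2})$.

### B. Optimality of the Threshold

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds. Let $d=2D$. Let either $N=D$ and $\Lambda=1$, or $N=1$ and $\Lambda=\log(4D)$. Suppose $n\ge D\Lambda$ and $1\le k\le c\sqrt{nD/\Lambda}$. Then for every learner, even a centralized one, there is a deterministic instance in which all clients are monotone, at least $k$ clients have return $1$, and the learner's expected return is at most $0.7$.*

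*Proof:* Consider a one-step problem with outcomes $(j,\pm)$ for $j\le D$, one-hot features and $\Theta=[0,1]^d$. If $N=D$, the index $j$ is a uniform initial state. If $N=1$, it is part of the action.

Draw $\omega\in\{\pm1\}^D$ uniformly. Give reward $1$ to the outcomes $(j,\omega_j)$ and reward $0$ to the others. Independently, each client chooses uniformly among optimal actions with probability $a\le1/2$, and otherwise chooses uniformly among all actions. Given $\omega$, the observations are i.i.d., and $(j,\pm)$ has probability $(1\pm a\omega_j)/(2D)$.

Let $W_j$ be the count of $(j,+)$ minus the count of $(j,-)$. The posterior log-odds of $\omega_j$ equal $W_j\log\frac{1+a}{1-a}$, which is at most $3a|W_j|$ in absolute value. Each outcome in pair $j$ thus has posterior mean reward at most $\frac12+a|W_j|$.

Given $\omega$, $W_j$ is a sum of $n$ independent terms bounded by one, each with mean $a\omega_j/D$ and second moment $1/D$. Hence

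$$\mathbb E|W_j|\le na/D+\sqrt{n/D}.$$

When $N=1$, Bernstein's inequality and a union bound give $\mathbb E\max_j|W_j|\le na/D+C'\sqrt{n\Lambda/D}$ for an absolute constant $C'\ge1$.

Set $a=c'\sqrt{D/(n\Lambda)}$. In both cases the learner's expected return is at most $\frac12+c'^2+C'c'$, which is at most $0.6$ for small $c'$.

Take $c=c'/16$, so that $na\ge16k\ge16$. By Chernoff's bound, at least $k$ clients are optimal with probability at least $1-e^{-2}$. Conditional on this event, the learner's expected return is at most $0.6/(1-e^{-2})<0.7$. Some choice of $\omega$ and of the client types within the event therefore proves the claim. ∎

### C. Stochastic Dynamics

The term $\sigma$ in (13) cannot simply be deleted.

**Theorem 5.** *There are constants $\alpha_0,\delta_0>0$ and a two-step MDP with $d=2$ and $N=1$ such that the following holds. For all sufficiently large $n$ and every learner, there are a reward and a crowd of soft-optimal clients, at least $\alpha_0n/2$ of them optimal, for which the learner's expected return is at least $\delta_0/4$ below optimal.*

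*Proof:* At the initial state, a safe action earns $r$ and ends the episode. A risky action ends it with reward $0$ with probability $1/2$. Otherwise it leads to a state with a right action of reward $1$ and a wrong action of reward $0$. The features indicate the safe and right actions, so $\theta=(r,1)\in[0,1]^2$.

A policy is described by a law on three plans: safe, risky then right, and risky then wrong. A soft-optimal client takes the risky action with odds $o=e^{-\beta r}\sqrt{1+e^\beta}$. At $r=1/2$ it takes the right action with probability $o^{-2}$, so its law on plans is proportional to

$$(o,\ 1,\ o^2-1).$$

The values $\beta=1,2,3$ give distinct $o$, and hence three linearly independent laws by the Vandermonde determinant. Let $f$ be their average.

Let $r_\pm=\frac12\pm\delta_0$, and let $f_\pm$ be the point mass on the optimal plan for $r_\pm$. By continuity, for small $\alpha_0$ and $\delta_0$, the vector $f-\alpha_0f_\pm$ is a positive combination of the three soft-optimal laws for $r_\pm$. Thus, for either sign, $f$ is the law of a population with a fraction $\alpha_0$ of optimal clients and all others soft-optimal. Drawing clients independently from these two populations gives identically distributed data.

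Let $y$ be the expected probability that the learner's policy takes the risky action. Its expected suboptimality is at least $y\delta_0$ for $r_+$ and at least $(1-y)\delta_0$ for $r_-$. One of these is at least $\delta_0/2$. The probability of drawing fewer than $\alpha_0n/2$ optimal clients tends to zero, so some fixed crowd has the stated properties. ∎

## VI. Conclusions

Under deterministic dynamics, one unlabeled trajectory per client suffices to match the best members of a crowd whose ordinary members rank trajectories correctly. F-Iso-IRL does so in polynomial time once the number of good clients is large compared with $\sqrt{n(d+N)}$, and this threshold is optimal in the worst case. Under stochastic dynamics the same goal is unattainable in general, but it can be approached for soft-optimal clients with long, mixing trajectories.

Our analysis assumes known dynamics and gives no formal privacy guarantee. We have not shown that the error in (10) is optimal far above the threshold, or that the dependence on $\sigma$ in (13) is optimal. It also remains open whether a polynomial-time algorithm can avoid the dependence on $N$ in Theorem 1.
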